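\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newcommand{\rmd}{{\rm d}}
\newcommand{\rme}{{\rm e}}
\newcommand{\rmi}{{\rm i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Uniqueness and white noise in the real cavity equations\\ of sparse random graphs with degrees at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order parameter in the replica theory of spectrally constrained graphs is a probability law on functions $x(\mu)$ of the energy, and in the tree-like limit these functions are taken to be real. I ask whether such a law exists, and what it is. The degrees are at least three, with finite third moment, and i.i.d.\ diagonal disorder with finite fourth moment is allowed. Inside the spectral band, the real equation has at most one solution at each energy, and exactly one at almost every energy. Iteration from any Cauchy law converges to it, apart from two explicit exceptions. At finitely many such energies with distinct absolute values the joint solution is also unique: given the tree, its components are independent, possibly degenerate, Cauchy variables. Consequently a solution on measurable functions exists over a subset of the band precisely when that subset carries no absolutely continuous spectrum. For regular graphs without disorder it exists over no subset of the band of positive measure.
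\end{abstract}

\section{Introduction}

Spectra of large sparse matrices are commonly computed from distributional fixed-point equations, derived with replicas or cavities \cite{AAT,RodgersBray,Kuehn}. When the energy has a positive imaginary part these equations have a unique solution \cite{BL}. Much work, analytical and numerical, is done instead with real energies and real messages \cite{AAT,MillerDerrida,Parisi}. There the contraction behind the uniqueness proof is lost, and the solution is usually selected as a limit from complex energies \cite{Bapst}. The closest uniqueness result I know is due to Aggarwal and Lopatto \cite{AL}. It concerns a single energy, regular trees of very large degree, and strong disorder with a regular density.

Coolen's theory of graphs with prescribed spectra \cite{Coolen} needs more than this. Its order parameter $\mathcal W[\{x\}]$ is a law on entire functions $\mu\mapsto x(\mu)$, and its reweighting factors involve $\frac{\rmd}{\rmd\mu}\sgn x(\mu)$. In the tree-like limit the functions are taken to be real. For regular graphs a Cauchy law is found there for each single $x(\mu)$, and this gives the correct spectrum. The joint law is left undetermined, and the sequel \cite{ALC} works with a complex solution.

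In this paper I determine that joint law inside the spectral band, for degrees at least three and under mild moment conditions. No regularity is assumed of the solution, and no parameter needs to be large or small. Given the tree, messages at energies with different absolute values turn out to be independent. In the absence of extended states they are determined by the tree, and the functional order parameter exists. In the presence of extended states they form a white noise, and it does not.

\section{Definitions and results}

\subsection{The order parameter equation}

Let $p(k)$ be a degree distribution on $k\geq3$ with $\sum_kp(k)k^3<\infty$. Define $K$ by $\PP(K=k-1)=kp(k)/\bra k\ket$, so $K\geq2$ and $\E K^2<\infty$. Let $V$ be an independent real random variable with $\E V^4<\infty$, which is either non-constant or zero. The adjacency matrices of \cite{Coolen} have $V=0$. These assumptions hold throughout. The \emph{band} is the open set
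\begin{equation}
\Sigma=\big\{\mu:\ |\mu-v|<2\sqrt{k-1}\ \text{ for some }v\in{\rm supp}\,V\text{ and some $k$ with }p(k)>0\big\}.
\end{equation}
The tree-like order parameter equation states that the function $x(\mu)$ has the same law as $V-\mu-\sum_{\ell\leq K}1/x_\ell(\mu)$, where the $x_\ell$ are independent copies of $x$, independent of $(K,V)$. We use $y=1/x$, so that
\begin{equation}
y\stackrel{\rm d}{=}-1/S,\qquad S(\mu)=\mu-V+\sum_{\ell\leq K}y_\ell(\mu).
\label{eq:rde}
\end{equation}
A \emph{solution} on a finite set $M$ of energies is any probability law on $\R^M$ for which all $S(\mu)$ are almost surely nonzero and (\ref{eq:rde}) holds. The same $K$ and $V$ act at all energies. We write $T$ for the map from the law of the $y_\ell$ to that of $-1/S$. Iterating $T$ is population dynamics with an infinite population.

\subsection{Trees, resolvents and Cauchy laws}

Give each node of a rooted tree an independent copy of $(K,V)$, where $K$ is its number of children. We call this object \emph{the tree}, and write $\FF_n$ for the information in the generations before the $n$th. By Kolmogorov's theorem each fixed point of $T$ defines messages on all nodes, which obey the recursion, and which in generation $n$ are i.i.d.\ with the fixed law given $\FF_n$ \cite{AB}.

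Let $\HH$ be the open upper half plane and $\overline\HH=\HH\cup\R$. Let $\Gamma(z)$, $z\in\HH$, be the Stieltjes transform of the spectral measure at the root of the adjacency operator plus the potential. It obeys $\Gamma=-1/(z-V+\sum_{\ell\leq K}\Gamma_\ell)$, see \cite[section 2]{ArrasBordenave}. The density of states is the probability measure $\varrho$ with
\begin{equation}
\int\frac{\varrho(\rmd\xi)}{\xi-z}=\E\,\frac1{X(z)},\qquad X(z)=V-z-\sum_{\ell\leq k}\Gamma_\ell(z),
\label{eq:dos}
\end{equation}
where $k$ has law $p$. For $V=0$ it is the limiting spectrum of random graphs with degree distribution $p$ \cite{BL}.

Write $\hat\nu(t)=\int\rme^{\rmi ty}\nu(\rmd y)$. For $h\in\overline\HH$ the Cauchy law $C_h$ is defined by $\hat C_h(t)=\rme^{\rmi th}$ for $t\geq0$. It is a point mass if $h$ is real. Convolution adds the parameters, and $y\mapsto-1/y$ sends $C_h$ to $C_{-1/h}$. Hence, if $T$ is extended to laws $\pi$ on $\overline\HH$ and we put $C_\pi=\int C_h\,\pi(\rmd h)$, then
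\begin{equation}
TC_\pi=C_{T\pi}.
\label{eq:lift}
\end{equation}
The same holds conditionally on the tree. This link between real and complex messages is classical \cite{MillerDerrida}. Finally, we call a law $\nu$ on $\R$ \emph{tame} if
\begin{equation}
F_\nu(z)=\int\frac{yz-1}{y+z}\,\nu(\rmd y),\qquad z\in\HH,
\end{equation}
takes its values in a compact subset of $\HH$. Every $C_h$ with $h\in\HH$ is tame, and $F_{C_\rmi}\equiv\rmi$. By Stieltjes inversion, a tame law has a density between two positive multiples of $1/(1+y^2)$. The map $y\mapsto-1/y$ replaces $F_\nu(z)$ by $F_\nu(-1/z)$.

\subsection{Results}

Let $\RR$ be the set of $\mu\in\Sigma$ at which (\ref{eq:rde}) has a solution. Call $\mu$ \emph{exceptional} if $V=0$ and, in addition, either $\mu=0$ or $K$ is constant.

\begin{theorem}[one energy]\label{th:one}
\begin{itemize}
\item[(a)] $\RR$ contains Lebesgue almost every $\mu\in\Sigma$, and $\RR=\Sigma$ if $V$ has no atoms.
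\item[(b)] For every $\mu\in\RR$ the solution $\nu$ is unique. Given the tree, the root message has law $C_{g_\mu}$, where $g_\mu$ is a function of the tree that is either almost surely real or almost surely in $\HH$.
\item[(c)] If $\mu\in\RR$ is not exceptional, $T^n\nu'\to\nu$ weakly for every tame $\nu'$. If $\mu\in\RR$ is exceptional, this fails for some tame $\nu'$.
\item[(d)] For almost every $\mu\in\Sigma$ we have $g_\mu=\Gamma(\mu+\rmi0)$ and, with independent $y_\ell$ of law $\nu$,
\begin{equation}
\varrho\big((-\infty,\mu]\big)=\sum_kp(k)\,\PP\Big(V-\mu-\sum_{\ell\leq k}y_\ell<0\Big)-\frac{\bra k\ket}2\,\E\big[\sgn(y_1)\,1_{y_1y_2>1}\big].
\label{eq:sign}
\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}[several energies]\label{th:many}
On a finite set $M\subset\RR$ of energies with distinct absolute values, (\ref{eq:rde}) has exactly one solution. Given the tree, the root messages $y(\mu)$, $\mu\in M$, are independent with laws $C_{g_\mu}$.
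\end{theorem}

\begin{theorem}[functions]\label{th:fun}
Let $B\subset\Sigma$ be a Borel set. Equation (\ref{eq:rde}) has a solution among laws on measurable functions $B\to\R$, modulo null sets, if and only if the spectral measure at the root almost surely has no absolutely continuous part in $B$. The solution is then unique, and is the law of $\mu\mapsto\Gamma(\mu+\rmi0)$.
\end{theorem}

For $V=0$, (\ref{eq:sign}) is the integrated form of the tree-like spectrum formula of \cite{Coolen}. Below, $C$ without a subscript denotes a finite constant that may change from line to line.

\section{Structure of an arbitrary solution}

In this section $M\subset\Sigma$ consists of $m\geq1$ energies with distinct absolute values, and $\lambda$ is any solution on $M$. For each $\mu\in\Sigma$ we fix a possible value $\kappa$ of $K$ and a point $v\in{\rm supp}\,V$ with $|\mu-v|<2\sqrt\kappa$. The M\"obius map
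\begin{equation}
\Phi(y)=-1/(\mu-v+\kappa y)
\end{equation}
is then elliptic. It is conjugate to a rotation of the circle $\R\cup\{\infty\}$, and has no fixed point on it.

\subsection{Absence of atoms}

\begin{lemma}\label{lem:atoms}
No coordinate $y(\mu)$ has an atom.
\end{lemma}
\begin{proof}
Each coordinate solves (\ref{eq:rde}), so take $m=1$. Suppose the heaviest atoms of $\lambda$ have mass $w>0$. Then $S$ has an atom $s$ of mass $w$. With $Y=S-y_1$ we get $w=\E\,\lambda(\{s-Y\})$, so $s-Y$ lies almost surely in the finite set of heaviest atoms. Since $y_2$ is an independent summand of $Y$, the support of $\lambda$ has finite size $n$. Now $S$ takes exactly $n$ values, but also at least $2n-1$. Hence $n=1$, and the atom is a real fixed point of $\Phi$, which is impossible.
\end{proof}

\subsection{Absolute continuity}

The next proof combines a tightness argument of a type familiar from branching random walks \cite{BZ} with the idea behind Weil's converse to Haar's theorem \cite{Weil}.

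\begin{lemma}\label{lem:ac}
$\lambda$ is absolutely continuous on $\R^M$.
\end{lemma}
\begin{proof}
\emph{Step 1: translates of $\lambda$.} Let $Q(a,r)$ be the closed cube with centre $a$ and half-side $r$. For a random vector $Y$ with law $\lambda_Y$ put $L_r(Y)=\log\lambda_Y(Q(Y,r))$. Write $U_r\lesssim U'_r$ if $\lim_{c\to\infty}\limsup_{r\downarrow0}\PP(U_r>U'_r+c)=0$. Partitioning space into cubes of side $r$ gives, for any probability measure $\beta$ and $b\geq1$,
\begin{equation}
\E\,\frac{\beta(Q(Y,br))}{\lambda_Y(Q(Y,r))}\leq(2b+2)^m.
\end{equation}
By Markov's inequality $L_{br}(Y)\lesssim L_r(Y)$. Likewise $L_r(Y+Y')\lesssim L_r(Y)$ for $Y'$ independent of $Y$, by conditioning on $Y'$. Inversion is locally Lipschitz off the coordinate hyperplanes, so the first of these bounds gives $L_r(-1/S)\lesssim L_r(S)$. Therefore
\begin{equation}
L_r(-1/S)\lesssim L_r(y_1+y_2)\lesssim\min\{L_r(y_1),L_r(y_2)\}.
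\label{eq:chain}
\end{equation}
Put $G_r(s)=\PP(L_r(y)>s)$. By (\ref{eq:chain}), for each $0<\eta<1/4$ there is a $c$ with $G_r(s+c)\leq G_r(s)^2+\eta$ for all $s$ and all small $r$. Starting from $1/2$, the iterates of $u\mapsto u^2+\eta$ tend to a limit below $2\eta$, and those of its inverse to a limit above $1-2\eta$. So $L_r(y)$ minus its median is tight as $r\downarrow0$. Since $y_2$ and $-1/S$ have the same law,
\begin{equation}
L_{2r}(y_2)\lesssim L_r(y_2)\lesssim L_r(-1/S)\lesssim L_r(y_1+y_2).
\label{eq:chain2}
\end{equation}
Let $J$ be the law of $(y_1,y_1+y_2)$, and $J'$ the product of its marginals. The ratio of their masses on the cube of half-side $r$ around $(y_1,y_1+y_2)$ is at most $\exp[L_{2r}(y_2)-L_r(y_1+y_2)]$. By the Besicovitch differentiation theorem this ratio diverges almost everywhere on the part of $J$ that is singular to $J'$. So (\ref{eq:chain2}) forces $J\ll J'$. That is, $\delta_a*\lambda\ll\lambda*\lambda$ for $\lambda$-almost every $a$.

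\emph{Step 2: a subspace.} Let $d(a)=\sup_A|\lambda(A-a)-\lambda(A)|$. This function is even, subadditive and lower semicontinuous, and $d(a_n)\to0$ implies $a_n\to0$. Since $L^1(\lambda*\lambda)$ is separable, $\lambda$ is carried by a set that is separable for the metric $d(a-a')$. Intersecting suitable finite unions of closed balls, we find a closed $d$-totally bounded set $A$ with $\lambda(A)>3/4$. If $d(a)\leq1/2$ then $A+a$ meets $A$. So the closed set $N=\{d\leq1/2\}$ lies in $A-A$ and is $d$-totally bounded. As limits in total variation agree with weak limits,
\begin{equation}
a_n\in N,\quad a_n\to0\qquad\Longrightarrow\qquad d(a_n)\to0.
\label{eq:compact}
\end{equation}
Let $H$ be the linear space of all $e$ with $\lim_{t\to0}d(te)=0$. Using a basis we see that $d$ is continuous on $H$.

We claim that every $a$ with small enough $d(a)$ lies in $H$. Otherwise, after subtracting projections on $H$, there are nonzero $a_n\perp H$ with $d(a_n)\to0$ and $a_n/|a_n|\to e$. By (\ref{eq:compact}) there is an $r>0$ such that $d\leq1/4$ on $N\cap\{|a|\leq r\}$. For large $n$, induction on $j$ then gives $ja_n\in N$ whenever $|ja_n|\leq r$. So $te\in N$ for $|t|\leq r$, and (\ref{eq:compact}) gives $e\in H$, a contradiction. By separability, $\lambda$ is therefore carried by countably many cosets of $H$.

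\emph{Step 3: inversion.} For nonzero $e\in H$, both $\lambda$ and the law of $S$ are limits in total variation of their averages over short translations along $e$. So neither charges a Borel set that meets each line parallel to $e$ in a countable set. By Lemma \ref{lem:atoms} no coordinate vanishes on $H$, and we fix $e\in H$ with all $e(\mu)\neq0$.

Suppose a nonzero linear form $\sum_\mu\Lambda(\mu)y(\mu)$ vanishes on $H$. Its value at $-1/S$ has a discrete law. Hence, almost surely, the rational function $t\mapsto\sum_\mu\Lambda(\mu)/[S(\mu)+te(\mu)]$ is constant. Its poles must cancel, so almost surely
\begin{equation}
S(\mu)/e(\mu)=S(\mu')/e(\mu')\quad\text{for some $\mu\neq\mu'$ with }\Lambda(\mu)\Lambda(\mu')\neq0.
\label{eq:poles}
\end{equation}
Fix a pair for which this has positive probability, and put $c=e(\mu')/e(\mu)$. The hyperplane $s(\mu')=cs(\mu)$ is charged by $S$, so it contains $H$. The hyperplane $y(\mu)=cy(\mu')$ is charged by $\lambda$, so it contains $e$, which gives $c=\pm1$. Now apply (\ref{eq:poles}) to the form $y(\mu')-cy(\mu)$. Almost surely $S(\mu')=cS(\mu)$, hence $y(\mu')=cy(\mu)$, hence $\mu'-V=c(\mu-V)$. This means that $\mu'=\mu$, or that $V=0$ and $\mu'=-\mu$. Both are excluded. So $H=\R^M$, and $\lambda$ is a limit in total variation of its mollifications.
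\end{proof}

\subsection{A Cauchy component}

\begin{lemma}\label{lem:comp}
For each $\mu\in M$ we have $\lambda\geq C_\rmi\otimes\beta$, where $C_\rmi$ acts on the coordinate $\mu$ and $\beta$ is a nonzero measure on the others (a positive number if $m=1$).
\end{lemma}
\begin{proof}
Call a measure $\alpha$ on $\R$ a \emph{factor} of a law if that law dominates $\alpha\otimes\beta$ for some $\beta\neq0$. Let $U$ be the open set of points having a neighbourhood on which Lebesgue measure is a factor of $\lambda$. Define $U'$ likewise for the law of $S$. By Lemma \ref{lem:ac}, and since the convolution of two bounded integrable functions is continuous, $U'$ is nonempty. Restricting to $K=\kappa$ and to $V$ near $v$, we find
\begin{equation}
y_1,\ldots,y_\kappa\in U\ \Rightarrow\ \mu-v+\sum_\ell y_\ell\in U',\qquad\quad s\in U'\setminus\{0\}\ \Rightarrow\ -1/s\in U.
\label{eq:open}
\end{equation}
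Suppose $0\notin U'$. Then $\Phi(U)\subset U$. Every point returns arbitrarily close to itself under the iterates of $\Phi^{-1}$, so in fact $\Phi(U)=U$. By (\ref{eq:open}), $U$ is then closed under averages of $\kappa$ points. Being open, it is an interval. The map $\Phi$ is an increasing bijection of this interval and so fixes its endpoints in $\R\cup\{\infty\}$, which is impossible.

Hence $0\in U'$, and $y^{-2}1_{|y|>r}\,\rmd y$ is a factor of $\lambda$ for large $r$. Its $\kappa$-fold convolution is continuous, positive and at least $c/(1+y^2)$ for some $c>0$. Such a bound survives bounded shifts. So $C_\rmi$ is a factor of the law of $S$ and, being invariant under inversion, also of $\lambda$.
\end{proof}

\subsection{Tameness}

\begin{lemma}\label{lem:tame}
Every solution $\nu$ at a single energy $\mu\in\Sigma$ is tame.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:comp}, $\im F_\nu$ is bounded below by a positive number. It remains to bound $|F_\nu|$. Let $f$ and $\omega$ be the densities of $y$ and $S$. At $y=-1/S$ we have $f(y)=S^2\omega(S)$ and $y^2f(y)=\omega(S)$. Put
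\[
a(u)=\PP(f(y)>u),\qquad b(u)=\PP(y^2f(y)>u).
\]
Suppose the law of $S$ restricted to an event $\GG$ has density $\omega_\GG$, with $\chi\omega_\GG\leq u$ for a weight $\chi$. Then $\PP(\chi(S)\omega(S)>2u)\leq2\PP(\GG^c)$, because $\omega\leq2(\omega-\omega_\GG)$ wherever $\chi\omega>2u$.

On the event $\min\{f(y_1),f(y_2)\}\leq u$ we have $\omega_\GG\leq2u$, also given $(K,V)$. So $b(4u)\leq2a(u)^2$. Now require in addition that $y_\ell^2f(y_\ell)\leq4u$ for all $\ell\leq K$. From $S^2\leq(K+1)[(\mu-V)^2+\sum_\ell y_\ell^2]$ we then get $s^2\omega_\GG(s)\leq Cu$. Hence
\begin{equation}
a(2Cu)\leq2\big[a(u)^2+b(4u)\E K\big]\leq(2+4\E K)\,a(u)^2.
\end{equation}
As $a(u)\to0$, both $a$ and $b$ decay faster than any power. In particular $f$ and $yf$ lie in $L^2(\R)$.

Next condition on $(K,V)$, and let $z\in\HH$. We have $|\E(S+z)^{-1}|\leq\int_0^\infty|\hat\nu|^2\rmd t<\infty$. The function $\psi(z)=\int yf(y)(y+z)^{-1}\rmd y$ has bounded $L^2$ norms on horizontal lines. Moreover $z\psi(z)=-\int\omega(s)(s-1/z)^{-1}\rmd s$ is bounded, by the previous estimate. Put $Y=S-y_1$. By Cauchy--Schwarz, $\E|\psi(z+Y)|$ and $\E|y_\ell\psi(z+Y)|$ for $2\leq\ell\leq K$ are bounded uniformly. Using $|z|\leq|z+Y|+|Y|$, we see that both
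\[
\E\frac{y_1z}{S+z}=\E\,z\psi(z+Y)\qquad\text{and}\qquad\E\frac z{S+z}=1-\E\frac{\mu-V}{S+z}-K\,\E\psi(z+Y)
\]
are at most $C(K+|\mu-V|)$ in modulus. So $|\E[Sz/(S+z)]|\leq C(K+|\mu-V|)^2$. Averaging over $(K,V)$ bounds $\E[(Sz-1)/(S+z)]=F_\nu(-1/z)$.
\end{proof}

Since $\E[Sz/(S+z)]$ and $\E[1/(S+z)]$ were bounded separately, all dilates of $\nu$ are tame as well.

\section{Propagation of complex messages}

Fix $\mu\in\Sigma$ and a law $\pi'$ on $\overline\HH$ with $\pi'(\HH)>0$ and no real atoms. Let $h^{(n)}$ be the root message when generation $n$ receives independent inputs of law $\pi'$. No division by zero occurs, almost surely.

\subsection{Real messages die out}

Put $P(h)=1/\im h$ and $P'(h)=|h|^2/\im h$, both infinite for real $h$, and let $\Theta=P+P'$.

\begin{lemma}\label{lem:heal}
There are events $\GG_n$, determined by $\FF_n$ and the inputs, such that $\E[\Theta(h^{(n)})^2;\GG_n]\leq C^{n+1}$, while $\PP(\GG_n^c)$ decays faster than any exponential.
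\end{lemma}
\begin{proof}
A message is real only if those of all its children are, so $\PP(h^{(n)}\in\R)\to0$. After shifting $n$ we may thus assume that $\GG_0=\GG'_0=\{\Theta(h^{(0)})\leq u\}$ has probability as close to one as we like, for some $u$. Let $\GG'_{n+1}$ be the event that $\GG_n$ holds for at least one of the first two children. Let $\GG_{n+1}$ be the event that $\GG'_{n+1}$ holds, and that $\GG'_n$ holds for all children.

The probabilities $\epsilon_n=\PP(\GG_n^c)$ obey $\epsilon_1\leq\epsilon_0^2+\epsilon_0\E K$ and $\epsilon_{n+1}\leq\epsilon_n^2+\epsilon_{n-1}^2\E K$. For small $\epsilon_0$ they decay doubly exponentially. For a parent $h$ with children $h_\ell$ we have
\[
P'(h)=\frac1{\sum_\ell\im h_\ell}\leq\min_\ell P(h_\ell),\qquad P(h)\leq2(\mu-V)^2P'(h)+2\sum_\ell P'(h_\ell),
\]
the latter by Cauchy--Schwarz. Both $P'(h)$ and $\GG'_{n+1}$ are independent of the parent's $V$. Since $\E V^4$ and $\E K^2$ are finite, $\E[P^2;\GG_n]$ and $\E[P'^2;\GG'_n]$ grow at most exponentially. Finally $\GG_n\subset\GG'_n$.
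\end{proof}

\subsection{A Lyapunov functional}

We compare two messages through $Z=|g-h|^2/\im h$, a variant of the hyperbolic distance used in \cite{FHS,ArrasBordenave}. Weighting $Z$ with an independent message from the opposite direction removes the need for a small parameter.

\begin{lemma}\label{lem:lyap}
Suppose $T\pi=\pi$ for a law $\pi$ on $\HH$. Give generation $n$ i.i.d.\ pairs of inputs, from a fixed law with marginals $\pi$ and $\pi'$, and let $(g^{(n)},h^{(n)})$ be the pair at the root. If $\mu$ is not exceptional, or if $C_{\pi'}$ is a solution, then $g^{(n)}-h^{(n)}\to0$ in probability.
\end{lemma}
\begin{proof}
With $(g,h)=(g^{(n)},h^{(n)})$ and an independent $g_0$ of law $\pi$, define
\begin{equation}
\mathcal E_n=\E\Big[\frac{Z\,\im g_0}{|1-gg_0|^2};\ \GG_n\Big].
\end{equation}
We have $Z\leq(1+|g|^2)\Theta(h)$, and
\[
\frac{(1+|g|^2)\im g_0}{|1-gg_0|^2}\leq-\im\frac1{g_0-1/g}-\im\frac1{g-1/g_0}.
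\]
The mean of the right side over $g_0$ is unchanged if $\pi$ is replaced by $C_\pi$. This law is a solution by (\ref{eq:lift}), so it is tame, and both it and its image under inversion have bounded densities. So that mean is bounded uniformly in $g$. Averaged over $g_0$, the integrand of $\mathcal E_n$ is therefore at most $C\Theta(h)$.

Consider one step of the recursion, with children $(g_\ell,h_\ell)$ that all satisfy $\GG_n$. Write $g=-1/S$, $h=-1/S'$ and $a_\ell=(g_\ell-h_\ell)/\im h_\ell$. Let $a_*$ be the average of the $a_\ell$ with weights $\im h_\ell$. Then
\begin{equation}
\frac{Z}{|1-gg_0|^2}=\frac{|S-S'|^2}{|S+g_0|^2\,\im S'}=\frac{\sum_\ell Z_\ell-\Delta}{|S+g_0|^2},\qquad\Delta=\sum_\ell|a_\ell-a_*|^2\,\im h_\ell .
\end{equation}
Regard $g_0$ as belonging to an extra child with label $0$, and let $1_\ell$ indicate $\GG_n$ for child $\ell$. The sum $S+g_0$ is symmetric in all $K+1$ children, so
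\[
\E\frac{\im g_0\sum_{\ell=1}^KZ_\ell1_\ell}{|S+g_0|^2}=\E\frac{Z_01_0\,\im S}{|S+g_0|^2}=\E\frac{Z_01_0\,\im g}{|1-gg_0|^2}=\mathcal E_n .
\]
By Lemma \ref{lem:heal} and Cauchy--Schwarz, the event that some child fails $\GG_n$ contributes to $\mathcal E_{n+1}$ an amount $\eta_n$ with $\sum_n\eta_n<\infty$. Hence
\begin{equation}
\mathcal E_{n+1}\leq\mathcal E_n+\eta_n-\E\Big[\frac{\Delta\,\im g_0}{|S+g_0|^2}\prod_{\ell=1}^K1_\ell\Big].
\label{eq:lyap}
\end{equation}
So $\mathcal E_n$ is bounded, and the last term of (\ref{eq:lyap}) tends to zero. The weight in $\mathcal E_n$ is positive with a fixed law, so $Z$ is asymptotically tight. It follows that the laws of $(g^{(n)},h^{(n)})$ are tight, and that all their limit points live on $\HH^2$.

Let $\Pi$ be a limit point. Under it $\Delta=0$, so the independent variables $a_1$ and $a_2$ are equal. Thus $(g-h)/\im h$ is a constant $a$. The image $\Pi'$ of $\Pi$ under one step is also a limit point, with some constant $a'$. Since $S-S'=a\im S'$, we find
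\begin{equation}
a'=a\,\overline{S'}/S.
\label{eq:rot}
\end{equation}
We must show that $a=0$, so suppose not. Then $\overline{S'}/S$ is constant. It differs from $1$ because $S,S'\in\HH$, so $a'\neq a$. Put $b=a/(1+\im a)$ and $\tau=\re S/\im S$. Then $\im b<1$ and $S'=S-b\im S$, so $\overline{S'}/S=(\tau-\rmi-\overline b)/(\tau+\rmi)$ is injective in $\tau$. Hence $\tau$ is constant, and $\re g=-\tau\im g$ under $\pi$. Taking the real part of $S$ gives $\mu-V=2\tau\im S$. The two sides are independent, so $V=0$. Moreover either $\tau=\mu=0$, or $S$, $g$ and hence $K$ are constant. So $\mu$ is exceptional.

In that case $C_{\pi'}$ is a solution by assumption. By (\ref{eq:lift}), it is the Cauchy mixture of the law of $h$ under both $\Pi$ and $\Pi'$. As $\arg g$ is constant, we have $h=c|g|$ under $\Pi$ and $h=c'|g|$ under $\Pi'$, with constants $c,c'\in\HH$. The means of $\log(y+\rmi0)$ under the two mixtures are $\log c+\E\log|g|$ and $\log c'+\E\log|g|$. They are finite because $C_\pi$ is tame. So $c=c'$ and $a=a'$, a contradiction.
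\end{proof}

\section{Holomorphic dependence on the input law}

\subsection{Holomorphic families}

For Dyson equations, uniqueness can be obtained from the holomorphy of the iteration \cite{HRS}. Although our messages are real, their \emph{laws} carry a complex structure that can be used in a similar spirit.

Call a family of laws $\alpha_\zeta$ on $\R$, indexed by a domain $D\subset\mathbb C$, \emph{holomorphic} if $\hat\alpha_\zeta(t)$ is holomorphic in $\zeta$ for every $t\geq0$. This is equivalent to holomorphy of $F_{\alpha_\zeta}(z)$ for every $z\in\HH$. Indeed $(yz-1)/(y+z)=z-(1+z^2)/(y+z)$, and $1/(y+z)$ is a Laplace transform of $\rme^{\rmi ty}$. Conversely, the functions $\rme^{\rmi ty}/(1-\rmi\epsilon y)$, $\epsilon>0$, lie in the uniformly closed span of the $1/(y+z)$, and tend boundedly to $\rme^{\rmi ty}$.

By the first description, holomorphic families are preserved by shifts and convolutions. By the second they are preserved by inversion, provided one member has no atom at $0$. In that case no member has one, because $\alpha_\zeta(\{0\})=\lim_{u\to\infty}u^{-1}\int_0^u\hat\alpha_\zeta\,\rmd t$ is real and holomorphic.

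For real $g$ the function $1-\re[\rme^{-\rmi tg}\hat\alpha_\zeta(t)]$ is nonnegative and harmonic in $\zeta$. If $1\in D$, Harnack's inequality gives
\begin{equation}
1-\re\big[\rme^{-\rmi tg}\hat\alpha_\zeta(t)\big]\leq c(\zeta)\Big(1-\re\big[\rme^{-\rmi tg}\hat\alpha_1(t)\big]\Big),
\label{eq:harnack}
\end{equation}
where $c(\zeta)$ is locally bounded and depends only on $D$ and $\zeta$.

Any two tame laws $\nu'$ and $\nu$ are the members $\zeta=0$ and $\zeta=1$ of a holomorphic family of tame laws. For $\zeta$ in a thin neighbourhood $D$ of $[0,1]$, the function $(1-\zeta)F_{\nu'}+\zeta F_\nu$ maps $\HH$ into a compact subset of $\HH$ and fixes $\rmi$. By Nevanlinna's representation it equals $F_{\nu_\zeta}$ for a probability law $\nu_\zeta$ on $\R$.

\subsection{The two phases}

Let $\alpha^{(n)}[\nu']$ be the law of the root message given $\FF_n$, when generation $n$ receives independent inputs of law $\nu'$. Its mean is $T^n\nu'$. For a solution $\nu$, martingale convergence shows that $\alpha^{(n)}[\nu]$ tends weakly, almost surely, to the law $\alpha$ of the root message given the tree.

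\begin{lemma}\label{lem:phases}
Let $\nu$ be a solution at $\mu\in\Sigma$. If $\alpha$ is almost surely a point mass, then $\alpha^{(n)}[\nu']\to\alpha$ almost surely for every tame $\nu'$. Otherwise $T\pi=\pi$ for some law $\pi$ on $\HH$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:tame} we can join $\nu'$ to $\nu$ as above. For a fixed tree the family $\alpha^{(n)}[\nu_\zeta]$ is holomorphic. If $\alpha=\delta_g$, the right side of (\ref{eq:harnack}) for this family tends to zero. This proves the first claim.

For the second, take $\nu'=C_\rmi$ and fix the corresponding $D$. Call $(h,\beta)$ \emph{linked} if $h\in\overline\HH$ and some holomorphic family on $D$ equals $C_h$ at $\zeta=0$ and $\beta$ at $\zeta=1$. Suppose $(h_j,\beta_j)$ are linked and $\beta_j\to\beta$ weakly. By (\ref{eq:harnack}) with $g=0$ and Cauchy's estimates, the characteristic functions of the families are locally equicontinuous in $(\zeta,t)$. So a subsequence of the families converges to a holomorphic family, along which $h_j\to h\in\overline\HH$ with $(h,\beta)$ linked. Thus the linked pairs form a closed set whose projection on $\beta$ is proper.

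Let $\mathcal K$ be the set of laws on linked pairs under which $\beta$ has the law of $\alpha$. It is convex and weakly compact. It is nonempty, since $\alpha^{(n)}[\nu]$ is linked to the root message produced by constant inputs $\rmi$, and we can pass to a subsequential limit.

Let the recursion act on independent pairs, on $h$ as before and on $\beta$ by convolution, shift and inversion. The law to be inverted has as its mean the law of $S$, so almost surely it has no atom at $0$. Hence the operation is almost surely defined and continuous, and it preserves linkage. It also preserves the law of $\alpha$, as follows by taking $n\to\infty$ in the recursion for $\alpha^{(n)}[\nu]$. By the Schauder--Tychonoff theorem it has a fixed point in $\mathcal K$.

The $h$-marginal $\pi$ of this fixed point obeys $T\pi=\pi$. If $h$ is real, (\ref{eq:harnack}) with the roles of $0$ and $1$ exchanged gives $\beta=\delta_h$. So $\pi(\R)<1$. Since $K\geq2$ we also have $\pi(\R)\leq\pi(\R)^2$, and thus $\pi(\R)=0$.
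\end{proof}

\section{Solution of the order parameter equation}

\subsection{One energy}

\begin{proof}[Proof of Theorem \ref{th:one}(b,c)]
Let $\nu$ be a solution. In the first case of Lemma \ref{lem:phases}, define $g_\mu$ by $\alpha=\delta_{g_\mu}$. Then $T^n\nu'\to\nu$ for all tame $\nu'$. All solutions are tame, so $\nu$ is the only one.

In the second case, apply Lemma \ref{lem:lyap} with $\pi'=\pi$ and independent inputs. Two copies of the complex root message that are independent given $\FF_n$ become equal as $n\to\infty$. So this message is a function $g_\mu$ of the tree. A tame law $\nu'$ dominates $\epsilon C_\rmi$ for some $\epsilon>0$. It therefore equals $C_{\pi'}$ with
\begin{equation}
\pi'=\epsilon\delta_\rmi+(\nu'-\epsilon C_\rmi).
\label{eq:split}
\end{equation}
If $\nu'$ is a solution, or if $\mu$ is not exceptional, Lemma \ref{lem:lyap} gives $h^{(n)}\to g_\mu$ in probability. The characteristic function of $\alpha^{(n)}[\nu']$ at $t\geq0$ is $\E[\rme^{\rmi th^{(n)}}|\FF_n]$, which then tends to $\rme^{\rmi tg_\mu}$ in $L^1$. This proves (b) and the convergence in (c).

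If $V=0$ and $\mu=0$, the laws of $2y$ and $y/2$ are tame and distinct, and $T$ exchanges them. If $V=0$ and $K$ is constant, then $TC_h=C_{\Phi(h)}$, and $\Phi$ rotates $\HH$ about its fixed point. So convergence fails in both exceptional cases.
\end{proof}

\subsection{Existence and the formula for the spectrum}

\begin{proof}[Proof of Theorem \ref{th:one}(a,d)]
The Stieltjes transform of a probability measure has finite nonzero boundary values almost everywhere. By Fubini's theorem, for almost every $\mu$ the limit $\Gamma=\Gamma(\mu+\rmi0)$ exists almost surely and obeys the recursion. By (\ref{eq:lift}), $\E\,C_\Gamma$ is then a solution. For it $\alpha^{(n)}=\E[C_\Gamma|\FF_n]\to C_\Gamma$, so $g_\mu=\Gamma$ by (b).

If $V$ has no atoms, then for every $\mu$ the bound $\PP(|\Gamma(\mu+\rmi\varepsilon)|>u)\leq\sup_s\PP(|V-s|<1/u)$ gives tightness as $\varepsilon\downarrow0$. Any limit law $\pi$ obeys $T\pi=\pi$, because $S\neq0$ almost surely. So $C_\pi$ is a solution.

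For (\ref{eq:sign}) we use the Bethe formula for the logarithmic potential, compare \cite{Banks}:
\begin{equation}
\int\log(\xi-z)\,\varrho(\rmd\xi)=\E\log X(z)-\frac{\bra k\ket}2\,\E\log\big[1-\Gamma_1(z)\Gamma_2(z)\big],\qquad z\in\HH.
\label{eq:bethe}
\end{equation}
All logarithms are principal, and no argument meets the cut. To check it, note that by size-biasing
\[
\E\frac{\sum_{\ell\leq k}\Gamma'_\ell}{X}=\bra k\ket\,\E\frac{\Gamma'_1}{1/\Gamma_2-\Gamma_1}=-\frac{\bra k\ket}2\frac{\rmd}{\rmd z}\E\log[1-\Gamma_1\Gamma_2].
\]
So both sides of (\ref{eq:bethe}) have derivative $-\E[1/X]$, by (\ref{eq:dos}). Both equal $\log(-z)+o(1)$ as $z\to\rmi\infty$.

The imaginary parts of the logarithms on the right are bounded, and harmonic in each of the variables $z,\Gamma_\ell\in\HH$. By Poisson's formula we may replace each variable by an independent Cauchy variable with that parameter. The boundary values are $-\pi1_{X<0}$ and $-\pi\sgn(y_1)1_{y_1y_2>1}$. Now let $z=\mu+\rmi\varepsilon\to\mu$, at a point $\mu\in\Sigma$ as in the first paragraph with $\varrho(\{\mu\})=0$. The Cauchy mixtures tend weakly to $\nu$, and the discontinuities have probability zero by Lemma \ref{lem:ac}. This gives (\ref{eq:sign}).
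\end{proof}

\subsection{Several energies}

\begin{proof}[Proof of Theorem \ref{th:many}]
Each $g_\mu$ obeys the recursion, so $\E\bigotimes_{\mu\in M}C_{g_\mu}$ is a solution. Let $\lambda$ be any solution, fix $\mu\in M$, and let $y'$ denote the other coordinates at the root. It suffices to show that $y(\mu)$ has law $C_{g_\mu}$ given the tree and $y'$. If $g_\mu$ is real this holds because $y(\mu)=g_\mu$.

Otherwise use Lemma \ref{lem:comp}, and give generation $n$ inputs of law
\[
\delta_\rmi\otimes\beta+(\lambda-C_\rmi\otimes\beta)
\]
in place of $\lambda$. This does not change the joint law of $y'$ and $\FF_n$. The coordinate $\mu$ now has an input law of the form (\ref{eq:split}), and we call its root value $h^{(n)}$. Replacing each input $\rmi$ by an independent variable of law $C_\rmi$ restores the original process. So for $t\geq0$ and any bounded function $\Psi$ of $y'$ and finitely many generations,
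\begin{equation}
\E\big[\rme^{\rmi ty(\mu)}\Psi\big]=\E\big[\rme^{\rmi th^{(n)}}\Psi\big]=\E\big[\E(\rme^{\rmi tg_\mu}|\FF_n)\,\Psi\big]+o(1)
\end{equation}
as $n\to\infty$, by Lemma \ref{lem:lyap}. The last expectation is the same in both processes. In the original one it tends to $\E[\rme^{\rmi tg_\mu}\Psi]$.
\end{proof}

\subsection{Functions of the energy}

\begin{proof}[Proof of Theorem \ref{th:fun}]
The absolutely continuous part of the spectral measure has density $\pi^{-1}\im\Gamma(\mu+\rmi0)$. If this vanishes almost everywhere on $B$, the law of $\Gamma(\cdot+\rmi0)$ is a solution.

Conversely, take any solution, with its messages on the tree, and choose versions that are jointly measurable in $\mu$ and the randomness. For almost every pair $(\mu,\mu')\in B^2$ the values at these two energies satisfy the hypotheses of Theorem \ref{th:many}. Put
\[
\eta(\mu)=\frac1{y(\mu)+\rmi}-\frac1{\Gamma(\mu+\rmi0)+\rmi}.
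\]
By Theorem \ref{th:one} this bounded variable has mean zero given the tree, for almost every $\mu$. Theorem \ref{th:many} then gives $\E[\eta(\mu)\overline{\eta(\mu')}]=0$ for almost every pair. Hence $\E|\int_{B\cap I}\eta\,\rmd\mu|^2=0$ for every bounded interval $I$ with rational endpoints. So almost surely $y(\mu)=\Gamma(\mu+\rmi0)$ for almost every $\mu\in B$. In particular these boundary values are real.
\end{proof}

\section{Interpretation and simple tests}

\subsection{Regular graphs}

For $k$-regular graphs with $V=0$ the tree is deterministic, and $g_\mu$ is the fixed point of $\Phi$ in $\HH$. For $|\mu|<2\sqrt{k-1}$ the variable $x=1/y$ thus has the Cauchy law with centre $-\mu/2$ and width $\sqrt{k-1-\mu^2/4}$. This is the solution found in \cite{Coolen}, and by Theorem \ref{th:one} there is no other. By Theorem \ref{th:fun}, however, these laws are not the marginals of any solution on measurable functions.

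The same example shows that our restrictions on the energies cannot simply be dropped. For $|\mu|>2\sqrt{k-1}$ both real fixed points of $\Phi$ give solutions. At a pair $\pm\mu\neq0$ in the band, the coupling $y(-\mu)=-y(\mu)$ is a solution besides the independent one.

\subsection{The reweighting factor}

To describe loopy regular graphs with Lagrange parameter $\hat\varrho$, the theory of \cite{Coolen} reweights each message by $\mathcal A=\exp[-\frac12\int\hat\varrho(\mu)\,\rmd\sgn x(\mu)]$. Let $\hat\varrho$ be Lipschitz and supported inside the band. Discretise the band on a grid $\mu_j$ of mesh $\delta$ with distinct absolute values. Summation by parts gives
\[
\log\mathcal A=\frac12\sum_j[\hat\varrho(\mu_{j+1})-\hat\varrho(\mu_j)]\sgn x(\mu_j).
\]
Under the tree-like solution the signs are independent, so this uniformly bounded sum has variance $O(\delta)$. Reweighting therefore changes that solution by only $O(\sqrt\delta)$ in total variation. As the grid is refined, the tree-like solution satisfies the loopy equation with vanishing error, whatever the fixed amplitude of $\hat\varrho$. This may be related to the numerical difficulties reported in \cite{Coolen}, but it does not exclude other solutions of the reweighted equation.

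\subsection{The Anderson model}

For constant $K$, equation (\ref{eq:rde}) at one energy is the real self-consistency equation of \cite{AAT}. Take $V$ Gaussian or uniform. Theorem \ref{th:one} then gives existence, uniqueness, and convergence from tame initial laws, for every $K\geq2$, every nonzero disorder strength and every energy in the band. So solvability at one energy does not detect the mobility edges constructed in \cite{AL}. Solvability of the functional equation does, by Theorem \ref{th:fun}.

\section{Remaining questions}

The condition $k\geq3$ is used in an essential way, notably in Lemmas \ref{lem:tame} and \ref{lem:heal}, where a bad event must occur in two independent branches. Erd\H os--R\'enyi graphs are therefore not covered. When $V$ has atoms, and in particular when $V=0$, I have shown only that $\Sigma\setminus\RR$ is Lebesgue null. Finally, for $\hat\varrho\neq0$ the marginals at finitely many energies no longer obey closed equations, and the classification of solutions in that case remains open.

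\end{document}
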